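# Fastest consensus of high-order multi-agent systems with one scalar of memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast agents of order $n$ can agree over an undirected graph whose Laplacian has condition number $\kappa=\lambda_N/\lambda_2$. With constant gains and no memory, the convergence rate is known to be at least $((\kappa-1)/(\kappa+1))^{1/n}$. We determine the exact optimal rate, and the unique optimal gains, when each agent may store one real number. The result holds for every order $n\ge2$ and every connected graph. One stored number lowers the convergence time from order $n\kappa$ to order $n\sqrt\kappa$. For large $\kappa$ it recovers more than 68% of the best worst-case decay exponent available with unlimited memory, whatever the order. With $M\le n/32$ stored numbers, the fraction that is lost has exact order $1/M$.

## I. Introduction

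In a consensus problem, agents exchange data with their neighbors in order to approach a common trajectory. Protocols are usually compared by their convergence rate, which depends on the nonzero Laplacian eigenvalues $\lambda_2\le\dots\le\lambda_N$. Write
$$\kappa=\frac{\lambda_N}{\lambda_2},\qquad \mu=\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2}.$$

For first-order multi-agent systems (MASs), Xiao and Boyd [2] gave the best constant gain, whose rate is $\mu$. One tap of memory improves the rate to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Further taps do not help if only the interval $[\lambda_2,\lambda_N]$ is known [3]–[5].

Less is known for order $n\ge2$. You and Xie [6] bounded the rate of memoryless protocols from below. For chains of $n$ integrators, Dai, Yi and Chai [1, Theorem 2] proved the bound $\mu^{1/n}$ and found the only gains that can attain it. They verified attainment for $n\le2$ and for star graphs. In [7] they optimized a second-order protocol with one tap of velocity memory.

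The same pole placement problem occurs in online optimization. There, Van Scoy and Bianchin [8] obtained the bound $\mu^{1/n}$ for algorithms of minimal order. Wu, Petersen and Shames [9] showed that the best worst-case rate with unlimited memory is
$$r_\infty=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{1/n},$$
which is reached with $n$ additional states.

This paper treats the range between no memory and $n$ additional states. It makes three contributions.

(i) The gains of [1] are put in closed form and shown to attain $\mu^{1/n}$ for all orders and graphs (Theorem 2). This step is short and is close to [6].

(ii) The main result, Theorem 3, gives the exact optimum with one scalar of memory on every graph. The optimal rate solves $r^n=\mu(1-G(r))$ for an explicit function $G>0$, and the optimal gains are unique. This rate is at most $\exp(-1.36/(n\sqrt\kappa))$, whereas $\mu^{1/n}\approx\exp(-2/(n\kappa))$. For $n=2$ it is strictly smaller than the rate of [7].

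(iii) With $M$ scalars of memory, the worst-case loss relative to $r_\infty$ is bounded above and below by constant multiples of $1/M$, for $n\ge32M$ and large $\kappa$ (Theorem 4).

Treating a rate bound as a gain margin problem for analytic functions is an established idea [10], [4], [11]. That method does not limit the order of the controller. The new ingredient here is a sharp inequality for pairs of polynomials of prescribed degree (Lemma 4).

Section II sets up the problem. Section III solves it for at most one tap, and Section IV treats longer memory. Section V contains examples, and Section VI concludes.

**Notations:** $\mathbb D$ is the open unit disc, and $\rho(\cdot)$ is the spectral radius. A function on $\mathbb D$ is called real if it is real on $(-1,1)$. We write
$$C(v)=\frac{1+v}{1-v},\qquad C_n(v)=C(v^n),\qquad S(v)=1+v+\dots+v^{n-1}.$$

## II. Preliminaries

### A. Graph Theory

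Let $\mathcal G$ be a connected undirected graph on $N$ nodes with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian is orthogonally diagonalizable, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. If $\lambda_2=\lambda_N$, pole placement gives the rate zero. We therefore assume $\kappa>1$.

### B. Bounded Analytic Functions

A Schur function is a holomorphic map $b:\mathbb D\to\overline{\mathbb D}$. The following facts are classical [12].

**Lemma 1.** (i) (Schwarz–Pick) A Schur function is either a unimodular constant or satisfies $|b|<1$ and
$$\Big|\frac{b(v)-b(w)}{1-\overline{b(w)}b(v)}\Big|\le\Big|\frac{v-w}{1-\bar wv}\Big|,\qquad |b'(v)|\le\frac{1-|b(v)|^2}{1-|v|^2}.$$
In the latter case, if $b$ is real and $-1<w\le v<1$, then $C(b(v))\le C(b(w))C(v)/C(w)$.

(ii) (Julia) Let $b$ be a real nonconstant finite Blaschke product with $b(1)=1$. Then $b'(1)>0$ and $C(b(v))\ge C(v)/b'(1)$ on $(-1,1)$. Equality at one point implies equality everywhere.

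(iii) Let $p$ be a real polynomial of degree at most $d$ with no zero in $\mathbb D$, and let $p^*(v)=v^dp(1/v)$. Then $p^*/p$ is a finite Blaschke product, possibly the constant $\pm1$.

### C. Problem Formulation

As in [1], agent $i$ has state $\boldsymbol x_i=[x_i^{(1)},\dots,x_i^{(n)}]^T$ and dynamics
$$\boldsymbol x_i(k+1)=A\boldsymbol x_i(k)+Bu_i(k).\tag{1}$$
Here $A$ has ones on the diagonal, the sampling period $\tau>0$ on the superdiagonal and zeros elsewhere, and $B=[0,\dots,0,\tau]^T$.

Put $\boldsymbol y_i=\sum_ja_{ij}(\boldsymbol x_j-\boldsymbol x_i)$. The protocol with $M$ taps is
$$u_i(k)=K\boldsymbol y_i(k)+\sum_{m=1}^M\big[\theta_mu_i(k-m)+\varepsilon_my_i^{(1)}(k-m)\big],\tag{2}$$
with real gains $K=[K_1,\dots,K_n]$, $\theta_m$ and $\varepsilon_m$. It needs only $M$ stored scalars per agent, since it can be run as
$$u_i=K\boldsymbol y_i+\xi_i^{(1)},\qquad \xi_i^{(m)}(k+1)=\xi_i^{(m+1)}(k)+\theta_mu_i(k)+\varepsilon_my_i^{(1)}(k),$$
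with $\xi_i^{(M+1)}=0$. If the memory starts at zero, then $\sum_iu_i(k)=0$, so the average state is the same as without memory. The case $M=0$ is the protocol of [1]. The case $n=2$, $M=1$, $\varepsilon_1=0$ is the one-tap protocol of [7].

Diagonalizing the Laplacian gives a closed-loop matrix $H(\lambda)$ of size $d=n+M$ for each eigenvalue $\lambda$. Its characteristic polynomial is the product of the open-loop characteristic polynomials and the return difference. The $l$-th entry of $(zI-A)^{-1}B$ is $(\tau/(z-1))^{n-l+1}$, so
$$R(z,\lambda)=\det(zI-H(\lambda))=\Theta(z)(z-1)^n+\lambda Q(z),\tag{3}$$
where
$$\Theta=z^M-\sum_{m=1}^M\theta_mz^{M-m},\qquad Q=z^M\sum_{l=1}^nK_l\tau^{n-l+1}(z-1)^{l-1}+\tau^n\sum_{m=1}^M\varepsilon_mz^{M-m}.\tag{4}$$

Formula (4) is a bijection between the gains and the real pairs $(\Theta,Q)$ with $\Theta$ monic of degree $M$ and $\deg Q<d$. Every linear time-invariant controller from $\boldsymbol y_i$ to $u_i$ with $M$ states also gives a polynomial of the form (3). Our lower bounds therefore cover all such controllers, when the agents use the same one.

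The convergence rate and the worst-case convergence rate are
$$r_M=\max_{2\le i\le N}\rho(H(\lambda_i)),\qquad \bar r_M=\max_{\lambda\in[\lambda_2,\lambda_N]}\rho(H(\lambda)).$$
Consensus is reached when $r_M<1$. The infima over the gains are denoted by $r_M^*$ and $\bar r_M^*$.

## III. Optimal asymptotic consensus by a control protocol with at most one tap

### A. Conditions for consensus

We first express a bound on the rate through two polynomials. Fix $0<r<1$. Call a pair $(p,q)$ of real polynomials of degree at most $d$ *matched* if
$$v^n\text{ divides }p-q,\qquad p(r)=1/\lambda_2,\qquad q(r)=1/\lambda_N.$$
A matched pair satisfies $(p(r)-q(r))/(p(r)+q(r))=\mu$.

**Theorem 1.** Consider the MAS (1) under the protocol (2), and fix $0<r<1$. The relations
$$\frac{R(z,\lambda_2)}{\lambda_2}=(z-r^2)^dp(v),\qquad \frac{R(z,\lambda_N)}{\lambda_N}=(z-r^2)^dq(v),\qquad v=\frac{r(z-1)}{z-r^2}\tag{5}$$
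define a bijection between the gains and the matched pairs. Moreover:

(i) if $r_M\le r$, then $p$ and $q$ have no zero in $\mathbb D$;

(ii) $\bar r_M\le r$ if and only if no convex combination of $p$ and $q$ has a zero in $\mathbb D$. The same equivalence holds for $\bar r_M<r$ and $\overline{\mathbb D}$.

*Proof.* The map $z\mapsto v$ sends $\{|z|>r\}\cup\{\infty\}$ onto $\mathbb D$, with $1\mapsto0$ and $\infty\mapsto r$. The relation $f(z)=(z-r^2)^d\tilde f(v)$ is a linear bijection of the real polynomials of degree at most $d$. It has three properties:

- $\tilde f(r)$ is the coefficient of $z^d$ in $f$.
- $(z-1)^n$ divides $f$ exactly when $v^n$ divides $\tilde f$.
- A monic $f$ of degree $d$ has all its roots in $|z|\le r$ (respectively $|z|<r$) exactly when $\tilde f$ has no zero in $\mathbb D$ (respectively $\overline{\mathbb D}$).

By (3), the gains thus give a matched pair. Conversely, a matched pair determines $f=\Theta(z)(z-1)^n$ and $Q$ by
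$$\tilde f=\frac{p-q}{1/\lambda_2-1/\lambda_N},\qquad \tilde Q=p-\tilde f/\lambda_2 .$$
Here $\tilde f(r)=1$ and $\tilde Q(r)=0$, as required.

Finally, $R(z,\lambda)/\lambda$ is affine in $1/\lambda$. As $\lambda$ runs over $[\lambda_2,\lambda_N]$, its transform runs over the segment from $p$ to $q$. This proves (i) and (ii). ∎

### B. Optimization of the convergence rate

We begin with the memoryless case.

**Theorem 2.** For every $n\ge1$ and every connected graph, $r_0^*=\bar r_0^*=\mu^{1/n}$. This rate is attained if and only if
$$K_l=\frac{\lambda_2+\lambda_N}{2\lambda_2\lambda_N}\binom n{l-1}\Big(\frac{1-\mu^{2/n}}{\tau}\Big)^{n-l+1},\qquad l=1,\dots,n.\tag{6}$$

*Proof.* Let $r\in(0,1)$ and $r_0\le r$. The matched pair satisfies $p-q=cv^n$ with $c>0$, so $p^*-q^*=c$. Lemma 1(iii) gives $c\le p(r)+q(r)$, that is, $\mu\le r^n$. Equality forces $p^*=p$ and $q^*=-q$, and hence $(p,q)=\frac c2(1+v^n,1-v^n)$.

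Conversely, if $r^n=\mu$, this pair is matched for a suitable $c$. Its convex combinations have no zero in $\mathbb D$. By (5) it corresponds to
$$Q=\frac{(z-r^2)^n-(z-1)^n}{\lambda_2(1+\mu)}.$$
Expanding in powers of $z-1$ gives (6). ∎

**Remark 1.** The lower bound and the necessity of the gains are [1, Theorem 2]. The value of the infimum also follows from the consensusability criterion of [6], applied to $(A/r,B/r)$. Theorem 2 serves as the baseline for what follows.

For the rest of this section let $M=1$ and $n\ge2$. Sums and products over $\zeta$ run over the $n$-th roots of unity other than $1$. Define
$$\alpha(v)=\frac{2n}{1-v^n},\qquad \beta(v)=nC_n(v)-C(v)=\sum_\zeta C(\zeta v).\tag{7}$$
Then $\alpha-\beta=n+C$, and $C$, $C_n$ and $\beta$ have positive real part in $\mathbb D$. For $0\le r<1$ put
$$G(r)=\frac{(1+r)S(r)}{\big(\sqrt{\alpha(r)}+\sqrt{\beta(r)}\big)^2},\qquad \eta^*(r)=\beta(r)+\sqrt{\alpha(r)\beta(r)}.\tag{8}$$

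We shall use the elementary inequality
$$\frac{y-b}{y(y+a-b)}\le\frac1{(\sqrt a+\sqrt b)^2},\qquad a>b>0,\quad y>0.\tag{9}$$
It follows from $y(y+a-b)-(\sqrt a+\sqrt b)^2(y-b)=(y-b-\sqrt{ab})^2$. Equality holds exactly at $y=b+\sqrt{ab}$.

The next lemma constructs the pairs that turn out to be optimal.

**Lemma 2.** For $\eta>0$ let
$$\begin{aligned}p_\eta&=(1-v)(1-v^n)(\eta+C)(\eta C_n+\beta),\\ q_\eta&=(1-v)(1-v^n)\big(C\beta+\eta(\eta+n)\big).\end{aligned}\tag{10}$$

(i) These are real polynomials of degree at most $n+1$, positive on $(-1,1)$. They satisfy $q_\eta(1)=0$ and
$$p_\eta-q_\eta=2\eta v^n\big[(\eta+n+1)-(\eta+n-1)v\big].\tag{11}$$

(ii) No convex combination of $p_\eta$ and $q_\eta$ has a zero in $\mathbb D$.

(iii) Let $g(v,\eta)=1-v^n(p_\eta+q_\eta)/(p_\eta-q_\eta)$. For $0<r<1$ we have $g(r,\eta)\le G(r)$, with equality exactly at $\eta=\eta^*(r)$.

*Proof.* (i) The factors $(1-v)(\eta+C)$ and $(1-v^n)(\eta C_n+\beta)$ are polynomials of degrees at most $1$ and $n$. Since $\beta=nC_n-C$,
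$$(\eta+C)(\eta C_n+\beta)-C\beta-\eta(\eta+n)=\eta(C_n-1)(\eta+n+C).$$
This gives (11), so $q_\eta$ is a polynomial too. Positivity is clear from (10), and $q_\eta(1)=0$ because $\beta$ has no pole at $1$.

(ii) No factor of $p_\eta$ vanishes in $\mathbb D$. Using $nC_n=C+\beta$, we get
$$\frac{q_\eta}{p_\eta}=\frac1{\eta+C}\left[\frac{\eta(\eta+n)}{\eta C_n+\beta}+\Big(\frac{n+\eta}{nC}+\frac{\eta}{n\beta}\Big)^{-1}\right].$$
Both factors have positive real part. Hence $q_\eta/p_\eta$ omits $(-\infty,0]$.

(iii) By (10) and (11),
$$g(v,\eta)=1+v^n-\frac{(1-v^n)(\eta+C)(\eta C_n+\beta)}{\eta(\eta+n+C)}=\frac{(1+v)S(v)(\eta-\beta)}{\eta(\eta+\alpha-\beta)}.\tag{12}$$
Now apply (9). ∎

Two further estimates are needed to exclude all other pairs.

**Lemma 3.** Let $0<r<1$, $0\le w<1$, $-1<\omega<1$ and $\eta>0$. Put $P(v)=S(wv)$, $T(v)=\sum_{j=0}^{n-1}w^{n-1-j}v^j$ and
$$\Phi(v,\omega)=\frac{(1-w^2)(1-v^2)\,\omega\,\big(T(v)-\omega P(v)\big)}{(1-\omega^2)\big(1-wv-\omega w^n(w-v)\big)}.\tag{13}$$
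Then $g(-r,\eta)<G(r)$ and $\Phi(\pm r,\omega)<G(r)$.

*Proof.* *Step 1: the point $-r$.* There is a permutation $\zeta\mapsto\zeta'$ with $\operatorname{Re}(-\zeta')\ge\operatorname{Re}\zeta$.

- For even $n$, fix $-1$ and put $\zeta'=-\zeta$ otherwise.
- For odd $n$, send $e^{\pm2\pi ij/n}$ to $-e^{\pm\pi i(2j-1)/n}$ for $1\le j\le(n-1)/2$.

Thus $|1+\zeta'y|\le|1-\zeta y|$ for $y\ge0$. We have $P(v)=\prod_\zeta(1-\zeta wv)$ and $T(v)=\prod_\zeta(v-\zeta w)$. For $v\in(-1,1)$, these products and (7) give
$$\frac{T(v)^2}{P(v)^2}=\prod_\zeta\Big(1-\frac{(1-v^2)(1-w^2)}{|1-\zeta wv|^2}\Big),\qquad \beta(v)=\sum_\zeta\frac{1-v^2}{|1-\zeta v|^2}.$$
Each factor of the product lies in $[0,1)$. Therefore
$$\frac{|T(-r)|}{P(-r)}\le\frac{T(r)}{P(r)}<1,\qquad \beta(-r)\ge\beta(r).\tag{14}$$
Also $0<S(-r)<S(r)$ and $0<P(-r)\le P(r)$.

Write (12) as
$$g(v,\eta)=\frac{(1-v^2)S(v)(\eta-\beta(v))}{\eta[(\eta+n+1)-(\eta+n-1)v]}.$$
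If $g(-r,\eta)>0$, it follows that $g(-r,\eta)<g(r,\eta)\le G(r)$. Since $G(r)>0$, the first claim is proved.

Next suppose $\Phi(-r,\omega)>0$. The denominator of (13) is positive, because $|w-v|<1-wv$. By (14),
$$0<\omega\big(T(-r)-\omega P(-r)\big)\le|\omega|P(-r)\Big(\frac{|T(-r)|}{P(-r)}-|\omega|\Big)\le|\omega|\big(T(r)-|\omega|P(r)\big).$$
Moreover, $1+wr-\omega w^n(w+r)\ge1-wr-|\omega|w^n(w-r)$. Hence $\Phi(-r,\omega)\le\Phi(r,|\omega|)$, and it remains to treat $v=r$.

*Step 2: a product inequality.* From now on $P=P(r)$ and $T=T(r)$, so $0<T<P$. Put
$$U=\frac{S(r)S(w)}P,\qquad V=\frac{S(r)S(w)}T .$$
We claim that
$$UV\ge n^2.\tag{15}$$
Let $e=|1-\zeta|^2\le4$, $X=w(1-r)^2$ and $Y=r(1-w)^2$. For real $a,b$ we have $|a-\zeta b|^2=(a-b)^2+eab$. Expanding gives
$$\begin{aligned}|1-\zeta rw|^2\,|r-\zeta w|^2&=(X+Y+erw)^2-(4-e)XY,\\ |1-\zeta r|^2\,|1-\zeta w|^2&=e(X+Y+erw)+(1-r)^2(1-w)^2 .\end{aligned}$$
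Consequently
$$|1-\zeta|^2\,|1-\zeta rw|\,|r-\zeta w|\le|1-\zeta r|^2|1-\zeta w|^2.$$
Multiplying over $\zeta$ and using $\prod_\zeta|1-\zeta|=n$ proves (15).

*Step 3: the point $r$.* We may assume $\Phi(r,\omega)>0$, which means $0<\omega<T/P$. Write $\omega=(1-h)/(1+h)$, so that $(P-T)/(P+T)<h<1$. Put
$$D_\pm=1-wr\pm w^n(w-r)>0,\qquad y=D_+(P+T)h,$$
$$b=D_+(P-T),\qquad a=b+D_-(P+T).$$
The identities $(1-wr)P=1-w^nr^n$ and $(w-r)T=w^n-r^n$ give $a=2(1-w^{2n})$. Substitution in (13) yields
$$\Phi(r,\omega)=(1-w^2)(1-r^2)\,\frac{(1-h^2)(P+T)^2}{4}\cdot\frac{y-b}{y(y+a-b)}.$$
Since $(1-h^2)(P+T)^2<4PT$, inequality (9) gives
$$\Phi(r,\omega)<\frac{(1+r)S(r)}{(\sqrt{\Lambda a}+\sqrt{\Lambda b})^2},\qquad \Lambda=\frac{S(r)}{(1-r)(1-w^2)PT}.$$
It now suffices to show $\Lambda a\ge\alpha(r)$ and $\Lambda b\ge\beta(r)$.

By Cauchy–Schwarz, $S(w^2)\ge S(w)^2/n$. With (15) this gives
$$\Lambda a=\frac{2S(r)^2S(w^2)}{(1-r^n)PT}\ge\frac{2UV}{n(1-r^n)}\ge\alpha(r).$$

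For the second bound, note that
$$2D_+=(1-r)(1+w)(1+w^n)+(1+r)(1-w)(1-w^n).$$
Dropping the last term gives $\Lambda b\ge\frac12C_n(w)(V-U)$. The formulas
$$C(s)+C(t)=\frac{2(1-st)}{(1-s)(1-t)},\qquad C(s)-C(t)=\frac{2(s-t)}{(1-s)(1-t)}$$
imply
$$U\big(C_n(r)+C_n(w)\big)=C(r)+C(w),\qquad V\big(C_n(r)-C_n(w)\big)=C(r)-C(w).$$
Add these two identities. Since $U+V\ge2\sqrt{UV}\ge2n$, we obtain
$$\tfrac12C_n(w)(V-U)=\tfrac12(U+V)C_n(r)-C(r)\ge\beta(r).\qquad∎$$

**Lemma 4.** Let $0<r<1$. Let $p,q$ be real polynomials of degree at most $n+1$ with no zero in $\mathbb D$. Assume that $v^n$ divides $p-q$ and that $p(r)>q(r)>0$. Then
$$1-r^n\,\frac{p(r)+q(r)}{p(r)-q(r)}\le G(r).\tag{16}$$
Equality holds exactly for the positive multiples of $(p_\eta,q_\eta)$ with $\eta=\eta^*(r)$.

*Proof.* Both polynomials are positive on $(-1,1)$. Write $p-q=v^n(c_0+c_1v)$, so that $p^*-q^*=c_1+c_0v$. By Lemma 1(iii), $b_p=p^*/p$ and $b_q=q^*/q$ are finite Blaschke products. They are not the same constant $\pm1$, since $n\ge2$ rules out $p^*-q^*=\pm(p-q)$.

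If $|c_1|\ge|c_0|$, then $|c_0+c_1r|\le|c_1+c_0r|\le p(r)+q(r)$. The left side of (16) is then at most $0$, so (16) is strict.

Assume $|c_1|<|c_0|$. Then $c_0>0$. Put
$$\gamma=-\frac{c_1}{c_0},\qquad L=c_0(1-\gamma v),\qquad \psi=\frac{v-\gamma}{1-\gamma v},\qquad \Gamma=1-\frac{p+q}{L}.$$
The left side of (16) is $\Gamma(r)$, and
$$p-q=v^nL,\qquad pb_p-qb_q=\psi L.\tag{17}$$
Eliminating $L$, we may define
$$\Delta=p\,(v^nb_p-\psi)=q\,(v^nb_q-\psi).$$

Consider the substitution $v\mapsto-v$ in $p$ and $q$, followed by an exchange of $p$ and $q$ if $n$ is odd. It keeps $c_0$, and it replaces $\Gamma(v)$ by $\Gamma(-v)$ and $\Delta(v)$ by $-\Delta(-v)$. It is therefore enough to bound both $\Gamma(r)$ and $\Gamma(-r)$ in the following two cases.

*Case 1: $\Delta(w)=0$ for some $w\in[0,1)$.* There is a number $\omega$ with
$$b_p(w)=b_q(w)=\omega,\qquad \psi(w)=w^n\omega.$$
This is immediate for $w>0$. For $w=0$ it follows from $c_1=0$ and $p(0)=q(0)$. We have $|\omega|<1$, since otherwise $b_p\equiv b_q\equiv\pm1$.

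Take $v\in(-1,1)$ with $v\ne w$, and put $t=(w-v)/(1-wv)$. By Lemma 1(i), each $b\in\{b_p,b_q\}$ satisfies $b(v)=(\omega+\sigma t)/(1+\omega\sigma t)$ for some $\sigma\in[-1,1]$. Hence
$$-\frac{1-\omega^2}{1-\omega t}\le\frac{b(v)-\omega}{t}\le\frac{1-\omega^2}{1+\omega t}.$$
By (17), $q(b_q-\omega)-p(b_p-\omega)=L(\omega v^n-\psi)$. Therefore
$$\frac{\omega v^n-\psi}{t}\le\frac{1-\omega^2}{L}\Big(\frac q{1+\omega t}+\frac p{1-\omega t}\Big)=\frac{(1-\omega^2)(1-\Gamma+\omega tv^n)}{1-\omega^2t^2}.$$

The Möbius map $\psi$ fixes $\pm1$ and sends $w$ to $w^n\omega$, so $\psi(v)=(w^n\omega-t)/(1-w^n\omega t)$. Solving for $\Gamma$ gives
$$\Gamma(v)\le\frac{\omega(1-t^2)}{t(1-\omega^2)}\Big(\frac{w^n-\omega t}{1-w^n\omega t}-v^n\Big)=\Phi(v,\omega).$$
The last equality uses
$$w^n-v^n=t(1-wv)T(v),\qquad 1-w^nv^n=(1-wv)P(v),\qquad 1-t^2=\frac{(1-w^2)(1-v^2)}{(1-wv)^2}.$$
By continuity, $\Gamma\le\Phi$ also holds at $v=w$. Lemma 3 now gives $\Gamma(\pm r)<G(r)$.

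*Case 2: $\Delta>0$ on $(-1,1)$.* Each $b\in\{b_p,b_q\}$ satisfies $v^nb(v)>\psi(v)$ on this interval. Since $\psi(1)=1$, we get $b(1)=1$ and
$$b'(1)\le\eta:=\psi'(1)-n.$$
At least one of $b_p,b_q$ is nonconstant, so $\eta>0$. On $(-1,1)$, Lemma 1(ii) and the identity $C(\psi)=C/\psi'(1)$ give
$$b_p\ge\frac{C-\eta}{C+\eta},\qquad b_q\le1,\qquad \psi=\frac{C-n-\eta}{C+n+\eta}.\tag{18}$$
By (17) and (18),
$$-\psi L\le q-\frac{C-\eta}{C+\eta}\,p=\frac{2\eta p}{C+\eta}-v^nL .$$
Also $v^n-\psi=(1-v^n)(\eta C_n+\beta)/(\eta+n+C)$. Using (12), we obtain
$$\Gamma=1+v^n-\frac{2p}L\le1+v^n-\frac{(C+\eta)(v^n-\psi)}{\eta}=g(v,\eta).$$
Thus $\Gamma(-r)<G(r)$ by Lemma 3, and $\Gamma(r)\le G(r)$ by Lemma 2. This proves (16).

*Equality.* Equality can occur only when the original pair is in Case 2, with $\eta=\eta^*(r)$ and with both inequalities of (18) tight at $r$. Lemma 1 then gives $b_q\equiv1$ and $b_p\equiv(C-\eta)/(C+\eta)$. The value of $\eta$ fixes $\gamma$, so the linear equations (17) determine $(p,q)$ up to the factor $c_0$. By Lemma 2, the pair $(p_\eta,q_\eta)$ does give equality. ∎

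We can now state the main result.

**Theorem 3.** Consider the MAS (1) of order $n\ge2$ on a connected graph, under the protocol (2) with $M=1$. Let $G$ and $\eta^*$ be given by (7) and (8).

(i) The equation
$$r^n=\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2}\,\big(1-G(r)\big)\tag{19}$$
has exactly one root $r\in(0,1)$, and $r_1^*=\bar r_1^*=r$. In particular, $r_1^*<\mu^{1/n}$.

(ii) Exactly one choice of gains attains this rate. With $\eta=\eta^*(r)$ and $\gamma=(\eta+n-1)/(\eta+n+1)$, it is given through (4) by
$$\theta_1=r\,\frac{r-\gamma}{1-\gamma r},\q Q(z)=\frac1{\lambda_2}\left[\frac{(z-r^2)^{n+1}}{p_\eta(r)}\,p_\eta\Big(\frac{r(z-1)}{z-r^2}\Big)-(z-\theta_1)(z-1)^n\right],\tag{20}$$
where
$$p_\eta(v)=\big[(\eta+1)-(\eta-1)v\big]\Big[(\eta+n-1)(1+v^n)-2\sum_{j=1}^{n-1}v^j\Big].$$

*Proof.* Put $\Psi(r)=r^n/(1-G(r))$. By Lemma 2, $\Psi(r)$ is the value of $(p_\eta-q_\eta)/(p_\eta+q_\eta)$ at $r$ when $\eta=\eta^*(r)$. So $\Psi$ is continuous and takes values in $(0,1)$.

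Since $G(0)<1$ and $0<G(r)\le1-r^n$, we have $\Psi(0^+)=0$ and $\Psi(1^-)=1$. Hence (19), which reads $\Psi(r)=\mu$, has a root. At any root $r$, a positive multiple of $(p_\eta,q_\eta)$ is matched. By Lemma 2(ii) and Theorem 1, the corresponding gains satisfy $r_1\le\bar r_1\le r$.

Suppose that $r'>r$ is a second root. Apply Theorem 1 at $r'$ to the gains just constructed. Their matched pair gives equality in Lemma 4, so $q(1)=0$. By (5) this means $R(-r',\lambda_N)=0$, which contradicts $r_1\le r$. The root is therefore unique, and $\Psi<\mu$ on $(0,r)$.

If some gains had $r_1<r$, choose $r''\in(r_1,r)$. Theorem 1 and Lemma 4 would give $\mu\le\Psi(r'')$, a contradiction. This proves (i).

Gains with $r_1=r$ give equality in Lemma 4, so they are unique. Formula (20) follows from (5) and (11). ∎

**Remark 2.** By (20), $|\theta_1|<r$. The mode of the averaged memory therefore decays faster than the optimal rate, and Theorem 3 remains true if that mode is counted in the rate, as in [4]. For $n=1$ we have $G=(1-r^2)/2$, and (19) returns the known rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of [4], [5].

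**Corollary 1.** Let
$$c_n=\Big(1+2\sqrt{(1-n^{-2})/3}\Big)^{-1/2}>0.68 .$$
On every connected graph,
$$r_1^*\le\exp\Big(-\frac{2c_n}{n\sqrt\kappa}\Big).$$
For fixed $n$ and $\kappa\to\infty$, we have $-\ln r_1^*\sim2c_n/(n\sqrt\kappa)$, so $\ln r_1^*/\ln r_\infty\to c_n$.

*Proof.* Write $r=r_1^*=e^{-2\vartheta}$, and evaluate all functions at $r$. Then $C=\coth\vartheta$ and $C_n=\coth n\vartheta$. By Lemma 2(iii), $\eta^*$ minimizes $q_\eta(r)/p_\eta(r)$. Hence
$$\frac1\kappa=\min_{\eta>0}\frac{C\beta+\eta(\eta+n)}{(\eta+C)(\eta C_n+\beta)}\le\min_{\eta>0}\frac{C\beta+\eta(\eta+n)}{\eta CC_n}=\frac{n+2\sqrt{C\beta}}{CC_n}.$$
Now $1/(CC_n)\le n\vartheta^2$, and
$$C\beta=\sum_\zeta\frac{(1+r)^2}{|1-\zeta r|^2}\le\sum_{j=1}^{n-1}\frac1{\sin^2(\pi j/n)}=\frac{n^2-1}3 .$$
Thus $1/\kappa\le n^2\vartheta^2/c_n^2$, which is the stated bound.

As $\kappa\to\infty$ we have $r\to1$. Then $C\beta\to(n^2-1)/3$, $\alpha/C\to1$ and $\eta^*\to\sqrt{(n^2-1)/3}$. Each inequality above therefore becomes an asymptotic equality. ∎

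**Corollary 2.** For $n=2$, the rate $r_1^*$ is the root in $(0,1)$ of
$$\kappa=\frac{(2-r+r^2)^2}{4(1-r)^2(1+r)}.\tag{21}$$
For every $\kappa>1$, it is strictly smaller than the rate $\big(1-2/(\sqrt{2\kappa-1}+1)\big)^{1/2}$ of [7].

*Proof.* Here $\beta=1/C$ and $\eta^*=(3-r)/(1+r)$, so $\kappa=p_\eta(r)/q_\eta(r)$ becomes (21). The rate of [7] solves $\kappa=(1+r^4)/(1-r^2)^2$, whose right side is increasing. The right side of (21) exceeds it by
$$\frac{r^2(1-r)(1+4r-r^2)}{4(1-r^2)^2}>0 .\qquad∎$$

There is no conflict with [7], where the optimization is restricted to $\varepsilon_1=0$.

## IV. Accelerated asymptotic consensus by a control protocol with several taps

This section measures how quickly additional taps close the remaining gap in the worst case. We first recall the limit found in [9], with a short proof in the style of [10].

**Lemma 5.** For all $M$ we have $\bar r_M^*\ge r_\infty$, with equality for $M\ge n$.

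*Proof.* Let $r\in(0,1)$ and $\bar r_M\le r$. By Theorem 1, $F=p/q$ omits $(-\infty,0]$ in $\mathbb D$, with $F=1+O(v^n)$ and $F(r)=\kappa$. Schwarz's lemma gives a real Schur function $s$ such that
$$\sqrt{F(v)}=C\big(v^ns(v)\big),\qquad r_\infty^n=r^ns(r).\tag{22}$$
Hence $r\ge r_\infty$. For $M\ge n$, a multiple of the pair $((1+v^n)^2,(1-v^n)^2)$ gives equality. ∎

**Theorem 4.** Consider the MAS (1) under the protocol (2) with $M\ge1$.

(i) For all $n$ and $\kappa$,
$$\bar r_M^*\le\exp\Big(-\frac{2}{n\sqrt{\kappa(1+8/M)}}\Big).$$

(ii) If $n\ge32M$ and $\kappa\ge2$, then
$$\frac1{81M}\le1-\frac{\ln\bar r_M^*}{\ln r_\infty}\le\frac4M+\frac1\kappa.\tag{23}$$

*Proof.* (i) Since $-\ln r_\infty=\frac2n\operatorname{artanh}\kappa^{-1/2}$, Lemma 5 settles the case $M\ge n$. Let $M<n$, and let $M'$ be the largest odd integer not exceeding $M$. Then $M'\ge M/2$. Put
$$\epsilon=\frac{M'}n,\qquad \vartheta=\frac1{n\sqrt{\kappa(1+8/M)}},\qquad r=e^{-2\vartheta}.$$
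Let $Z$ be the set of solutions of $\zeta^n=-1$, and let $J$ consist of the $M'-1$ points of $Z$ nearest to $1$. Define
$$h=\frac1{1+\epsilon C},\qquad Y(v)=\frac1n\sum_{\zeta\in J}C(\zeta v)+4h(v).$$
The function $Y$ is real and rational, has degree at most $M'$, and has positive real part in $\mathbb D$. Its Herglotz measure $\nu$ has mass $1/n$ at each point of $J$. In addition it has density $4\operatorname{Re}h=4|h|^2$ with respect to normalized arc length.

Let $\|\cdot\|$ be the normalized $L^2$ norm on the unit circle. We claim that every polynomial $f$ of degree less than $n$ satisfies
$$\int|f|^2d\nu\ge\|f\|^2.\tag{24}$$
For such polynomials, $\|f\|^2=\frac1n\sum_Z|f|^2$.

From index $n$ on, the Taylor coefficients of $fh$ form a geometric sequence with ratio $\delta=(1-\epsilon)/(1+\epsilon)\in(0,1)$. Hence
$$fh=f_0+\frac{v^nf_1}{1-\delta^nv^n},\qquad \deg f_0,\deg f_1<n,\qquad \|f_0\|^2+\|f_1\|^2\le\|fh\|^2.$$
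On $Z$ this function equals $f_0-f_1/(1+\delta^n)$. Therefore $\frac1n\sum_Z|fh|^2\le2\|fh\|^2$.

A point of $Z\setminus J$ has the form $e^{2i\varphi}$ with $\epsilon\le|\varphi|\le\pi/2$. At such a point, $|h|^2=(1+\epsilon^2\cot^2\varphi)^{-1}\ge1/2$. Thus $\frac1n\sum_{Z\setminus J}|f|^2\le4\|fh\|^2$, and (24) follows.

By (24), the $n\times n$ Toeplitz moment matrix of $\nu$ minus normalized arc length is positive semidefinite. By the Carathéodory–Toeplitz theorem [13], such a matrix is the moment matrix of a nonnegative measure. After symmetrizing that measure, we get a real holomorphic function $Y_0$ with $\operatorname{Re}Y_0\ge0$ and $Y-1=Y_0+O(v^n)$.

Put $W_0=C_n+Y_0$. Then $\operatorname{Re}W_0>0$, $W_0=Y+O(v^n)$ and $W_0(r)\ge C_n(r)$. We now replace $W_0$ by a real rational function $W$ of degree at most $n$ with the same three properties. Write $W_0=C(s_0)$, and run Schur's algorithm
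$$s_k=\frac{s_k(0)+vs_{k+1}}{1+s_k(0)\,vs_{k+1}}.$$
If it stops within $n$ steps, take $W=W_0$. Otherwise replace $s_n$ by the constant $1$. This turns $s_0$ into a Blaschke product of degree $n$, keeps its first $n$ Taylor coefficients, and does not decrease $s_0(r)$. Let $W$ be the image of this Blaschke product under $C$.

The function $F=W/Y$ has degree at most $n+M$, omits $(-\infty,0]$ in $\mathbb D$, and equals $1+O(v^n)$. Since $\frac1n\sum_ZC(\zeta r)=1/C_n(r)=\tanh n\vartheta$,
$$\frac1{F(r)}\le\tanh n\vartheta\,\Big(\tanh n\vartheta+\frac{4\tanh\vartheta}{\epsilon}\Big)\le n^2\vartheta^2\Big(1+\frac8M\Big)=\frac1\kappa .$$
Write $F=p/q$ in lowest terms, scaled so that $p(r)=1/\lambda_2$. Apply Theorem 1 with $F(r)\lambda_2\ge\lambda_N$ in place of $\lambda_N$. The resulting gains satisfy $\bar r_M\le r$.

(ii) The upper bound follows from (i), together with $(1+8/M)^{-1/2}\ge1-4/M$ and $\operatorname{artanh}x\le x/(1-x^2)$.

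For the lower bound, take any gains and any $r$ with $\bar r_M<r<1$. Let $p,q,F,s$ be as in (22), and put
$$\chi=v^ns,\qquad w=1-\frac{16M}n\ge\frac12 .$$
Then $w^n\le e^{-16}$. We claim that $s(w)<3/4$.

By Theorem 1(ii), the phase $\phi(t)=\arg F(e^{it})$ is smooth and $|\phi|<\pi$. On the unit circle, $\operatorname{Re}(vp'/p)$ and $\operatorname{Re}(vq'/q)$ are at most $d/2$, because $p$ and $q$ have no zero in $\overline{\mathbb D}$. Their difference is $\phi'$. Hence
$$|\phi'|\le d-\operatorname{Re}\big(v(\ln pq)'\big).$$

Let $\langle\cdot\rangle$ denote the Poisson average at $w$. The Poisson kernel has total variation at most $2C(w)$. Integration by parts therefore gives
$$n\langle\phi\sin nt\rangle\le\langle|\phi'|\rangle+C(w)\le d-w(\ln pq)'(w)+C(w).$$
On the other hand, $\ln F=4\operatorname{artanh}\chi$ has real Taylor coefficients and vanishes to order at least $n$ at $0$. For $k\ge n$ we have $\langle\sin kt\sin nt\rangle=\frac12(w^{k-n}-w^{k+n})$. It follows that
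$$2n(w^{-n}-w^n)\operatorname{artanh}\chi(w)\le n+M-w(\ln pq)'(w)+C(w).\tag{25}$$

Suppose $s(w)\ge3/4$. Then the left side of (25) is at least $\frac32(1-e^{-32})n$.

To bound the right side, write $p-q=v^n\ell$ with $\deg\ell\le M$. By (22),
$$16s^2pq=\ell^2(1-\chi^2)^2,\qquad -(\ln pq)'=-\frac{2\ell'}\ell+\frac{2s'}s+\frac{4\chi\chi'}{1-\chi^2}.$$
Every zero of $\ell$ in $\mathbb D$ is a zero of $s$. By Lemma 1(i), all zeros of $\ell$ therefore lie at distance at least $\frac34(1-w)$ from $w$. Using Lemma 1(i) again, the moduli of the three terms at $w$ are at most
$$\frac{8M}{3(1-w)},\qquad \frac7{6(1-w)},\qquad \frac{4e^{-16}}{1-w}.$$
Since $C(w)\le2/(1-w)$, the right side of (25) is at most $n+7M/(1-w)=\frac{23}{16}n$. This is a contradiction, so $s(w)<3/4$.

Because $\kappa\ge2$, we have $r^n\ge r_\infty^n>e^{-16}$. Hence $r\ge w\ge1/2$. Write $r=e^{-2\vartheta}$, so that $\tanh\vartheta\ge0.96\,\vartheta$. By (22) and the claim, $s(r)=e^{-2\sigma}$ for some $\sigma>0$. Lemma 1(i) gives
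$$\sigma\ge\frac1{C(s(r))}\ge\frac{C(w)}{7C(r)}\ge\frac{3n}{224M}\tanh\vartheta\ge\frac{n\vartheta}{80M}.$$
By (22), $r_\infty\le r^{1+1/(80M)}$. Letting $r$ decrease to $\bar r_M$ and taking the infimum over the gains proves the lower bound in (23). ∎

**Remark 3.** For large $\kappa$, any fixed fraction below one of the optimal worst-case exponent is reached with a number of taps that does not depend on $n$. Part (i) holds on every graph. The lower bound in part (ii) concerns only the worst case over $[\lambda_2,\lambda_N]$, whereas Theorems 2 and 3 are exact on each individual graph.

## V. Numerical Examples

**Example 1.** Let $n=2$ and $\tau=1$, and take the complete bipartite graph with parts of sizes $24$ and $25$. Its distinct nonzero Laplacian eigenvalues are $24$, $25$ and $49$. Equation (21) gives $r_1^*=1/2$, and (20) gives
$$K=\Big[\frac{13}{490},\ \frac1{20}\Big],\qquad \theta_1=-\frac1{20},\qquad \varepsilon_1=-\frac1{280}.$$
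Substitution in (3) confirms that
$$R(z,24)=\Big(z-\frac17\Big)\Big(z^2-\frac{17}{28}z+\frac14\Big),\qquad R(z,49)=\Big(z-\frac12\Big)\Big(z+\frac12\Big)^2 .$$
For comparison, the best memoryless rate is $0.585$, and the rate of [7] is $0.524$.

**Example 2.** For $n=3$, formula (8) reads
$$G(r)=\frac{(1-r^2)(1+r+r^2)^2}{2\big(\sqrt3+(1-r)\sqrt{1+r}\big)^2}.$$
Table I evaluates the formulas at the four condition numbers used in [1, Table I].

*Table I. Optimal convergence rates of third-order MASs*

| $\kappa$ | 2.5000 | 4.4790 | 10.4721 | 39.8635 |
|---|---|---|---|---|
| No memory, $r_0^*$ | 0.754 | 0.860 | 0.938 | 0.983 |
| One scalar, $r_1^*$ | 0.680 | 0.773 | 0.856 | 0.927 |
| Worst-case limit, $r_\infty$ | 0.608 | 0.710 | 0.808 | 0.899 |

## VI. Conclusions

The fastest consensus protocol with one scalar of memory has been determined for integrator chains of every order on every connected undirected graph. Its rate solves (19), and its gains are unique and explicit. It changes the convergence time from order $n\kappa$, which cannot be improved with constant gains and no memory, to order $n\sqrt\kappa$. For longer memory, the order of the remaining worst-case loss has been found when $n\ge32M$ and $\kappa$ is large. The exact value of $\bar r_M^*$ for $2\le M<n$ is not determined here.

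## References

[1] J. Dai, J.-W. Yi, and L. Chai, "Fast consensus of high-order multi-agent systems," arXiv:2205.08063, 2022.

[2] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, no. 1, pp. 65–78, 2004.

[3] A. Sarlette, "Adding a single state memory optimally accelerates symmetric linear maps," arXiv:1412.0402, 2014.

[4] J.-W. Yi, L. Chai, and J. Zhang, "Convergence rate of accelerated average consensus with local node memory: Optimization and analytic solutions," *IEEE Trans. Automatic Control*, vol. 68, pp. 7254–7269, 2023.

[5] J. Dai, J.-W. Yi, and L. Chai, "Optimal memory scheme for accelerated consensus over multi-agent networks," arXiv:2112.07108, 2021.

[6] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Automatic Control*, vol. 56, no. 10, pp. 2262–2275, 2011.

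[7] J. Dai, J.-W. Yi, and L. Chai, "Accelerating the convergence rate of consensus for second-order multi-agent systems by memory information," arXiv:2303.14023, 2023.

[8] B. Van Scoy and G. Bianchin, "Temporal variabilities limit convergence rates in gradient-based online optimization," arXiv:2510.12512, 2025.

[9] A. X. Wu, I. R. Petersen, and I. Shames, "A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking," preprint, 2025.

[10] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Automatic Control*, vol. 30, no. 10, pp. 1005–1013, 1985.

[11] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," arXiv:2305.06593, 2023.

[12] J. B. Garnett, *Bounded Analytic Functions*. Springer, 2007.

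[13] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, 2005.
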